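\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pref}{\mathbb{P}_{\mathrm{ref}}}
\newcommand{\Eref}{\mathbb{E}_{\mathrm{ref}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Near Optimality of Finite POMDP Approximations for Drift-Controlled Diffusions with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider partially observed diffusions with controlled drift, a compact action space, bounded continuous data, and drift and diffusion coefficients that are Lipschitz in the state. Demirci, Pradhan and Y\"uksel showed that solving the partially observable Markov decision process (POMDP) given by the Euler--Maruyama scheme yields a near optimal control for the diffusion. (i) We give a short, self-contained proof of this theorem, for finite horizon and discounted costs, by sampling a continuous-time control at one random time per step. (ii) The proof does not need nondegenerate noise, Lipschitz costs or a Lipschitz observation function. (iii) If the costs and the observation function are Lipschitz in the state, it bounds the finite horizon loss by $O(\sqrt h)$, where $h$ is the time step. (iv) Near optimality persists when, for each $h$, actions, observations and states are quantized finely enough.
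\end{abstract}

\section{Introduction}

In many control problems the state evolves in continuous time and is seen only through a noisy sensor. Such problems rarely have explicit solutions. One therefore solves a discrete model and applies its policy to the original system, and it is necessary to know that little is lost in doing so.

The standard formulation uses a change of measure and the wide-sense admissible controls of Fleming and Pardoux \cite{FP}; see also \cite{ENJ}. For fully observed diffusions, discretization is treated by weak convergence in \cite{KD}, and with error bounds in \cite{Krylov,JPR}. Under partial information, Bensoussan and Runggaldier \cite{BR} constructed $\varepsilon$-optimal controls for drift-controlled models by discretizing time and space. Li, Tan and Tang \cite{LTT} proved convergence of the values for a general class of schemes, allowing a controlled diffusion coefficient. Their proof combines the methods of \cite{KD} and \cite{ENJ}, and they leave the rate open \cite[Remark~2.1]{LTT}. Convergence of a time-discretized particle scheme is derived in \cite{LTY} from a limit theorem for mean-field control. Pradhan and Y\"uksel \cite{PY} obtained near optimal policies from the exactly sampled diffusion, by combining the chattering lemma with continuity of the cost in a weak topology on controls.

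The theorem we reprove is due to Demirci, Pradhan and Y\"uksel \cite[Theorems~5 and~6, Corollary~2]{DPY}: optimal policies of the Euler--Maruyama POMDP, and of its quantized versions, are near optimal for the diffusion. Their argument has three links. The results of \cite{PY} lead from arbitrary controls to piecewise constant ones. A strong error estimate leads from the diffusion to the Euler scheme. The theorems of Lusin and Dugundji, with the continuity theorem of \cite{PY}, lead from observation paths to observation samples.

\subsection*{Contributions}

\begin{enumerate}
\item \textbf{One estimate in place of the chain.} Given any wide-sense control, let the action at time $kh$ be the one that this control uses at a uniformly random time in $[(k-1)h,kh]$. The resulting errors are conditionally independent and centered, so they add up to $O(\sqrt h)$. The usual Euler estimate absorbs them as one extra term. The sampled actions still depend on the whole past observation path. But the Euler likelihood involves only the grid increments, so the rest of the path acts as randomization, which cannot lower the optimal cost. The first and third links are thus not needed. The tools are Girsanov's theorem, It\^o's isometry, and the inequalities of Gr\"onwall and Pinsker.

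\item \textbf{Fewer hypotheses, and a rate.} We assume only that the action space is compact, that the data are bounded and continuous, and that the drift and the uncontrolled diffusion coefficient are Lipschitz in the state. If the costs and the observation function are also Lipschitz, as in \cite[Theorem~5]{DPY}, the total finite horizon loss is $O(\sqrt h)$. In \cite{DPY} this order is obtained for the middle link only.

\item \textbf{Finite models without the filter.} Under the same basic assumptions, existence of optimal policies for the POMDP and near optimality under quantization both follow from the continuity of one explicit function.
\end{enumerate}

The ingredients have earlier sources. The sampling rule is stratified Monte Carlo quadrature \cite{Haber}, which underlies randomized schemes for differential equations with irregular time dependence \cite{KW1,KW2}. Strong convergence under actions sampled from a regular relaxed state-feedback policy is proved in \cite{JOZ,CL}. Here the device is applied, with a delay of one step, to an arbitrary wide-sense control. Our Gr\"onwall argument, and the splitting of the cost error into a state part and a likelihood part, parallel \cite[Theorem~4 and Lemma~1]{DPY}. The treatment of existence and quantization adapts arguments from stochastic team theory \cite{Wit,Yuksel,SYL}. No result of these papers is assumed.

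Section~\ref{sec:model} describes the model. Section~\ref{sec:main} proves near optimality of the Euler--Maruyama approximation, and Section~\ref{sec:quant} treats existence and quantization.

\section{Continuous Time Partially Observed Control Model}\label{sec:model}

The state $X_t\in\R^d$ and the observation $Y_t\in\R^M$ satisfy
\begin{equation}\label{eq:model}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=g(X_t)\,dt+dB_t,
\end{equation}
with $X_0=x$ and $Y_0=0$. Here $W$ and $B$ are independent Wiener processes, and actions lie in a compact metric space $\U$. The running cost is $c:\R^d\times\U\to\R_+$ and the terminal cost is $c_T:\R^d\to\R_+$. Matrices carry the Frobenius norm. The following assumptions hold throughout.

\begin{assumption}\label{as:bdd}
\textbf{Continuity and boundedness.} The functions $b,\sigma,g,c,c_T$ are continuous, and bounded in norm by a constant $K$.
\end{assumption}

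\begin{assumption}\label{as:lip}
\textbf{Lipschitz dynamics.} The functions $\sigma$ and $b(\cdot,u)$, $u\in\U$, are $K$-Lipschitz.
\end{assumption}

A \emph{wide-sense admissible control} $m\in\mathfrak U_{\mathrm{WS}}$ consists of a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\Pref)$, an $(\cF_t)$-Wiener process $(W,Y)$ in $\R^{d+M}$, and a progressively measurable $\cP(\U)$-valued process $(m_t)$ such that $(Y,m)$ is independent of $W$. This is the class used in \cite{DPY}, following \cite{FP}: one prescribes a nonanticipative joint law for $(Y,m)$ and adjoins an independent state noise. A control given on $[0,T]$ is extended by a constant action.

Write $f(y,\mu)=\int f(y,u)\,\mu(du)$ for $\mu\in\cP(\U)$. Let $X$ be the unique strong solution of $dX_t=b(X_t,m_t)\,dt+\sigma(X_t)\,dW_t$ with $X_0=x$. For a horizon $T<\infty$, put
\[
G_t=\exp\Big(\int_0^t g(X_s)\cdot dY_s-\frac12\int_0^t|g(X_s)|^2ds\Big),\qquad d\PP=G_T\,d\Pref .
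\]
Since $g$ is bounded, $G$ is a $\Pref$-martingale. By Girsanov's theorem \cite[Section~3.5]{KS}, $W$ and $B=Y-\int_0^\cdot g(X_s)\,ds$ are independent $(\cF_t)$-Wiener processes on $[0,T]$ under $\PP$, as in \eqref{eq:model}. The symbols $\E$ and $\|\cdot\|_2$ refer to $\PP$, and $\Eref$ refers to $\Pref$.

Fix a discount rate $\alpha\ge0$ and define
\[
\cC=\int_0^Te^{-\alpha t}c(X_t,m_t)\,dt+c_T(X_T),\qquad J_T(m)=\E[\cC],\qquad J_T^*=\inf_{m\in\mathfrak U_{\mathrm{WS}}}J_T(m).
\]
The finite horizon criterion of \cite{DPY} is the case $\alpha=0$. The discounted criterion, denoted by $T=\infty$, has $\alpha>0$, $c_T=0$ and $J_\infty(m)=\lim_{T\to\infty}J_T(m)$.

We measure the continuity of the costs and of $g$ by
\[
D(y,z)=|g(y)-g(z)|+|c_T(y)-c_T(z)|+\max_{u\in\U}|c(y,u)-c(z,u)|.
\]
For every $\lambda>0$ there is an $L\ge1$ such that
\begin{equation}\label{eq:mod}
D(y,z)\le\lambda(1+|y|)+L|y-z|\qquad\text{for all }y,z\in\R^d.
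\end{equation}
Indeed, $D\le6K$ settles the case $|y|\ge6K/\lambda$. For the other $y$, uniform continuity on compact sets gives a $\delta>0$ with $D(y,z)\le\lambda$ whenever $|y-z|\le\delta$, and we take $L=\max(1,6K/\delta)$. Set
\[
r(h)=\inf\{\lambda+L\sqrt h:\ \lambda\ge0\text{ and }L\ge1\text{ satisfy \eqref{eq:mod}}\}.
\]
Then $r(h)\to0$ as $h\to0$. If $g$, $c_T$ and $c(\cdot,u)$ are Lipschitz, uniformly in $u$, we may take $\lambda=0$, and $r(h)=O(\sqrt h)$.

\section{Main Results}\label{sec:main}

Let $0<h\le1$, $T<\infty$ and $N=\lfloor T/h\rfloor$. Write $\Delta W_k=W_{(k+1)h}-W_{kh}$, and likewise for $Y$ and $B$. The letter $C$ denotes constants that depend only on $K,T,\alpha,|x|$ and can be taken nondecreasing in $T$.

\subsection{Discrete-Time Euler--Maruyama Approximation}

The Euler--Maruyama POMDP starts at $\bar X_0=x$ and evolves by
\begin{align}
\bar X_{k+1}&=\bar X_k+b(\bar X_k,U_k)h+\sigma(\bar X_k)\Delta W_k,\label{eq:euler}\\
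\Delta Y_k&=g(\bar X_k)h+\Delta B_k.\label{eq:eulerobs}
\end{align}
At time $kh$ the controller knows $I_k=(U_0,\Delta Y_0,\dots,U_{k-1},\Delta Y_{k-1})$. A \emph{policy} $\gamma$ is a sequence of Borel kernels $\gamma_k(du\mid I_k)$. It is \emph{deterministic} if each $U_k$ is a Borel function of $\Delta Y_0,\dots,\Delta Y_{k-1}$.

Fix a Borel map $R:\cP(\U)\times(0,1)\to\U$ such that $R(\mu,\theta)$ has law $\mu$ when $\theta$ is uniform \cite[Lemma~3.22]{Kal}. A policy is run by setting $U_k=R(\gamma_k(\cdot\mid I_k),\theta_k)$, where the $\theta_k$ are i.i.d.\ uniform and independent of the noise. It is applied to the diffusion by computing $U_k$ from the observed increments and holding it on $[kh,(k+1)h)$. With the $\theta_k$ included in $\cF_0$, this defines a control $m^\gamma\in\mathfrak U_{\mathrm{WS}}$. We write $J_T(\gamma)=J_T(m^\gamma)$.

Let $X^{z,u}$ be the diffusion started at $z$ under the constant action $u$. As in \cite{DPY}, the stage cost and total cost of the POMDP are
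\[
\hat c_h(z,u)=\E\int_0^he^{-\alpha s}c(X^{z,u}_s,u)\,ds,\qquad
\bar\cC=\sum_{k<N}e^{-\alpha kh}\hat c_h(\bar X_k,U_k)+c_T(\bar X_N).
\]
Let $\bar J_T(\gamma)$ be the expectation of $\bar\cC$ in the model \eqref{eq:euler}--\eqref{eq:eulerobs}, and let $\bar J_T^*=\inf_\gamma\bar J_T(\gamma)$. For the discounted criterion, $\bar J_\infty=\lim_{T\to\infty}\bar J_T$.

We can also run $\gamma$ and \eqref{eq:euler} under $\Pref$, where the $\Delta Y_k$ are pure noise. Then
\begin{equation}\label{eq:static}
\bar J_T(\gamma)=\Eref[\bar G\,\bar\cC],\qquad
\bar G=\prod_{k<N}\exp\Big(g(\bar X_k)\cdot\Delta Y_k-\frac h2|g(\bar X_k)|^2\Big),
\end{equation}
because the $k$th factor is the density of $\mathcal N(g(\bar X_k)h,hI)$ with respect to $\mathcal N(0,hI)$.

The expression $\Eref[\bar G\bar\cC]$ makes sense for any random actions. Call $(U_k)$ \emph{causal} if, under $\Pref$, the sequence $(U_k,\Delta Y_k)_{k\ge0}$ is independent of $W$, and each $\Delta Y_k\sim\mathcal N(0,hI)$ is independent of $(I_k,U_k)$. The next lemma is the familiar fact that extra randomness does not help.

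\begin{lemma}\label{lem:causal}
(i) For every causal sequence there is a policy $\gamma$ such that $\bar J_T(\gamma)=\Eref[\bar G\bar\cC]$ for all $T<\infty$.

(ii) For every policy and every $T\le\infty$, some deterministic policy has no larger cost $\bar J_T$.
\end{lemma}

\begin{proof}
(i) Let $\gamma_k$ be the conditional law of $U_k$ given $I_k$ under $\Pref$. Since $\Delta Y_k$ is independent of $(I_k,U_k)$, induction on $k$ shows that running $\gamma$ under $\Pref$ reproduces the law of every $I_k$. In both cases $W$ is independent of the actions and observations, so $\bar G\bar\cC$ has the same law.

(ii) Freezing $(\theta_k)$ gives a deterministic policy. By Fubini's theorem, the original cost is the average of the costs of these policies.
\end{proof}

\subsection{Sampling a Control at Random Times}

Let $m\in\mathfrak U_{\mathrm{WS}}$. For $s<0$ put $X_s=x$ and $m_s=\delta_{u_0}$, with $u_0\in\U$ fixed. Enlarge the probability space by i.i.d.\ uniform variables $\xi_k,\zeta_k\in(0,1)$, $k\ge0$, independent of the original $\sigma$-field $\cF$, and add them to every $\cF_t$. For a delay $\tau$, define
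\begin{equation}\label{eq:sample}
S_k=(k+\xi_k)h-\tau,\qquad U_k=R(m_{S_k},\zeta_k).
\end{equation}
We use this construction in two cases.
\begin{itemize}
\item[(A)] The control $m$ is arbitrary and $\tau=h$. Then $S_k<kh$.
\item[(B)] The control is $m^\gamma$ for a policy $\gamma$, and $\tau=0$. Then $U_k$ is almost surely the $k$th action of $\gamma$.
\end{itemize}
In both cases $U_k$ is $\cF_{kh}$-measurable, and it is built from $(m,\xi_k,\zeta_k)$ alone. Hence $(U_k)$ is causal. Define $\bar X$, $\bar\cC$ and $\bar G$ from these actions and from the same $(W,Y)$ that define $X$ and $G$. The three results of this subsection hold in both cases.

\begin{lemma}\label{lem:quad}
Let $f$ be a bounded Borel function from $[-1,T]\times\R^d\times\U$ to a Euclidean space. For $n\le N$, the error
\[
Q_n(f)=\int_0^{nh}f(s,X_s,m_s)\,ds-h\sum_{k<n}f(S_k,X_{S_k},U_k)
\]
satisfies $\|Q_n(f)\|_2\le(\sqrt{Th}+2h)\|f\|_\infty$.
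\end{lemma}

\begin{proof}
The density $G_T$ is $\cF$-measurable, so the $\xi_k,\zeta_k$ remain i.i.d.\ uniform and independent of $\cF$ under $\PP$. Given $\cF$, the terms $hf(S_k,X_{S_k},U_k)$ are therefore independent. Their sum has conditional variance at most $nh^2\|f\|_\infty^2\le Th\|f\|_\infty^2$. Its conditional mean is $\int_{-\tau}^{nh-\tau}f(s,X_s,m_s)\,ds$, which is within $2h\|f\|_\infty$ of the integral over $[0,nh]$.
\end{proof}

No regularity of $m$ was used. Since $b$ and $\sigma$ are bounded, and $S_k$ is independent of $X$, we also have
\begin{equation}\label{eq:incr}
\|X_t\|_2\le C,\qquad \|X_t-X_{kh}\|_2\le2K\sqrt h,\qquad \|X_{S_k}-X_{kh}\|_2\le2K\sqrt h .
\end{equation}
The first two bounds hold for $t\le T$ and $k=\lfloor t/h\rfloor$, and the third for $k<N$.

\begin{lemma}\label{lem:state}
For all $n\le N$, we have $e_n:=\|X_{nh}-\bar X_n\|_2\le C\sqrt h$.
\end{lemma}

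\begin{proof}
Subtracting the two state equations gives
\begin{align*}
X_{nh}-\bar X_n=Q_n(b)&+h\sum_{k<n}\big[b(X_{S_k},U_k)-b(\bar X_k,U_k)\big]\\
&+\sum_{k<n}\int_{kh}^{(k+1)h}\big[\sigma(X_s)-\sigma(\bar X_k)\big]\,dW_s .
\end{align*}
By \eqref{eq:incr}, each bracket has $L^2$ norm at most $K(e_k+2K\sqrt h)$. Apply Lemma~\ref{lem:quad} to the first term, the Cauchy--Schwarz inequality to the second, and It\^o's isometry to the third:
\[
e_n^2\le3K^2(\sqrt{Th}+2h)^2+3K^2(T+1)h\sum_{k<n}(e_k+2K\sqrt h)^2\le Ch+Ch\sum_{k<n}e_k^2 .
\]
By induction, $e_n^2\le Ch(1+Ch)^n\le Ce^{CT}h$.
\end{proof}

\begin{lemma}\label{lem:cost}
We have $\big|J_T(m)-\Eref[\bar G\bar\cC]\big|\le Cr(h)$.
\end{lemma}

\begin{proof}
Fix $\lambda\ge0$ and $L\ge1$ satisfying \eqref{eq:mod}, and let $\rho=\lambda+L\sqrt h\ge\sqrt h$. It suffices to prove the bound $C\rho$. By \eqref{eq:mod}, \eqref{eq:incr} and Lemma~\ref{lem:state},
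\begin{equation}\label{eq:D}
\|D(X_t,\bar X_{\lfloor t/h\rfloor})\|_2\le C\rho,\qquad 0\le t\le T .
\end{equation}
The variable $\bar\cC$ is $\cF_{Nh}$-measurable, so $\E[\bar\cC]=\Eref[G_{Nh}\bar\cC]$. As $0\le\bar\cC\le K(T+1)$,
\begin{equation}\label{eq:split}
\big|J_T(m)-\Eref[\bar G\bar\cC]\big|\le\E|\cC-\bar\cC|+K(T+1)\,\Eref|G_{Nh}-\bar G| .
\end{equation}

\emph{The first term.} The terminal costs differ by at most $C\rho$ in $L^1$, by \eqref{eq:D}. The running cost on $[Nh,T]$ is at most $Kh$. By Lemma~\ref{lem:quad}, the running cost on $[0,Nh]$ is within $C\sqrt h$ in $L^1$ of
\[
h\sum_{k<N}e^{-\alpha S_k}c(X_{S_k},U_k).
\]
Since $\E|X_s^{z,u}-z|\le2K\sqrt h$ for $s\le h$, inequality \eqref{eq:mod} gives
\[
|hc(y,u)-\hat c_h(z,u)|\le h\big(\alpha Kh+\lambda(1+|y|)+L|y-z|+2KL\sqrt h\big).
\]
Take $(y,z,u)=(X_{S_k},\bar X_k,U_k)$, and use \eqref{eq:incr}, Lemma~\ref{lem:state} and $|e^{-\alpha S_k}-e^{-\alpha kh}|\le Ch$. Each term $he^{-\alpha S_k}c(X_{S_k},U_k)$ is then within $Ch\rho$ in $L^1$ of $e^{-\alpha kh}\hat c_h(\bar X_k,U_k)$. Summing over $k$ gives $\E|\cC-\bar\cC|\le C\rho$.

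\emph{The second term.} Let $\bar g_t=g(\bar X_{\lfloor t/h\rfloor})$, a bounded adapted process. Then $\bar G$ is the stochastic exponential of $\int\bar g\cdot dY$ at time $Nh$, so it is a probability density under $\Pref$. Substituting $dY_t=g(X_t)\,dt+dB_t$, we find
\[
\log\frac{G_{Nh}}{\bar G}=\int_0^{Nh}(g(X_t)-\bar g_t)\cdot dB_t+\frac12\int_0^{Nh}|g(X_t)-\bar g_t|^2dt .
\]
The stochastic integral has mean zero under $\PP$. Pinsker's inequality \cite[Lemma~2.5]{Tsy} states that $(\int|p-q|)^2\le2\int p\log(p/q)$ for probability densities $p,q$. With \eqref{eq:D}, it yields
\[
\big(\Eref|G_{Nh}-\bar G|\big)^2\le2\,\E\log\frac{G_{Nh}}{\bar G}=\int_0^{Nh}\E|g(X_t)-\bar g_t|^2dt\le C\rho^2 .
\]
Thus both terms in \eqref{eq:split} are at most $C\rho$.
\end{proof}

\subsection{Near Optimality}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:bdd} and~\ref{as:lip} hold and $T<\infty$. There is a constant $C$, depending only on $K,T,\alpha,|x|$, such that for all $h\in(0,1]$ we have $|\bar J_T^*-J_T^*|\le Cr(h)$, and every policy $\gamma$ of the Euler--Maruyama POMDP satisfies
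\begin{equation}\label{eq:main}
J_T(\gamma)-J_T^*\le\bar J_T(\gamma)-\bar J_T^*+\epsilon_T(h),\qquad \epsilon_T(h):=2Cr(h).
\end{equation}
Here $\epsilon_T(h)\to0$ as $h\to0$. If $g$, $c_T$ and $c(\cdot,u)$ are Lipschitz, uniformly in $u$, then $\epsilon_T(h)=O(\sqrt h)$.
\end{theorem}

\begin{proof}
For any $m\in\mathfrak U_{\mathrm{WS}}$, Lemma~\ref{lem:causal}(i) and case (A) of Lemma~\ref{lem:cost} give
\[
\bar J_T^*\le\Eref[\bar G\bar\cC]\le J_T(m)+Cr(h).
\]
Hence $\bar J_T^*\le J_T^*+Cr(h)$. For any policy $\gamma$, case (B) and \eqref{eq:static} give
\[
J_T^*\le J_T(\gamma)\le\bar J_T(\gamma)+Cr(h).
\]
Both inequalities of the theorem follow. The behavior of $r(h)$ was established in Section~\ref{sec:model}.
\end{proof}

Thus, for any $\varepsilon\ge0$, an $\varepsilon$-optimal policy of the POMDP is $(\varepsilon+\epsilon_T(h))$-optimal for the diffusion. An optimal policy exists by Theorem~\ref{thm:exist} below.

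\begin{remark}[The sampled diffusion]
Theorem~5 of \cite{DPY} also asserts near optimality for the sampled diffusion. In that problem $\alpha=0$, the controls hold an action $U_k$ on each grid interval, and the cost is $\E[\sum_{k<N}\hat c_h(X_{kh},U_k)+c_T(X_{Nh})]$. Conditioning on $\cF_{kh}$ shows that this cost is $J_{Nh}$, with terminal cost $c_T$. Its infimum is therefore at least $J_{Nh}^*$. Since $\bar J_{Nh}=\bar J_T$, the assertion follows from \eqref{eq:main} at horizon $Nh$.
\end{remark}

\begin{theorem}\label{thm:disc}
Suppose Assumptions~\ref{as:bdd} and~\ref{as:lip} hold, $\alpha>0$ and $c_T=0$. There is a function $\epsilon_\infty(h)$, tending to $0$ as $h\to0$, such that every policy $\gamma$ satisfies
\[
J_\infty(\gamma)-J_\infty^*\le\bar J_\infty(\gamma)-\bar J_\infty^*+\epsilon_\infty(h).
\]
\end{theorem}

\begin{proof}
Let $\kappa_T=Ke^{-\alpha(T-1)}/\alpha$. Since $0\le c\le K$, all controls and policies satisfy
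\begin{equation}\label{eq:tail}
0\le J_\infty-J_T\le\kappa_T,\qquad0\le\bar J_\infty-\bar J_T\le\kappa_T .
\end{equation}
So \eqref{eq:main} gives the claim with $\epsilon_\infty(h)=\inf_{T<\infty}(2\kappa_T+\epsilon_T(h))$. This tends to $0$, as one sees by choosing first $T$ large and then $h$ small.
\end{proof}

\section{Regularity and Asymptotic Optimality by Quantization}\label{sec:quant}

In this section $h$ is fixed.

\subsection{Regularity and Existence of Optimal Policies}

For $T<\infty$, write $\bar G\bar\cC=\Phi(U,\Delta Y,\Delta W)$, where $\Phi$ is a deterministic function on $\U^N\times\R^{MN}\times\R^{dN}$.

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is continuous, and
\begin{equation}\label{eq:dom}
0\le\Phi(u,y,w)\le K(T+1)\exp\Big(K\sum_{k<N}|y_k|\Big).
\end{equation}
\end{lemma}

\begin{proof}
The bound is immediate from \eqref{eq:static}. For continuity, only $\hat c_h$ needs attention. Drive $X^{z,u}$ and $X^{z',u'}$ by the same noise. It\^o's isometry and Gr\"onwall's inequality give
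\[
\sup_{s\le h}\E|X_s^{z',u'}-X_s^{z,u}|^2\le C|z'-z|^2+C\,\E\int_0^h|b(X_s^{z,u},u')-b(X_s^{z,u},u)|^2ds .
\]
As $(z',u')\to(z,u)$, the right side tends to $0$ by bounded convergence. Since $c$ is bounded and continuous, $\hat c_h(z',u')\to\hat c_h(z,u)$.
\end{proof}

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{as:bdd} and~\ref{as:lip}, the Euler--Maruyama POMDP has a deterministic optimal policy for each $T\le\infty$.
\end{theorem}

\begin{proof}
Take a minimizing sequence of policies $\gamma^n$. The corresponding $\Pref$-laws of $(U_k,\Delta Y_k)_{k\ge0}$ are tight, since $\U$ is compact and the law of $\Delta Y$ is fixed. Pass to a weakly convergent subsequence. Weak limits preserve independence, so the limit, with an independent $W$ adjoined, is causal. Let $\gamma$ be the policy given by Lemma~\ref{lem:causal}(i). As $\Phi$ is continuous and nonnegative, $\bar J_t(\gamma)\le\liminf_n\bar J_t(\gamma^n)$ for every finite horizon $t$. If $T<\infty$, take $t=T$. If $T=\infty$, bound the right side by $\bar J_\infty^*$ and let $t\to\infty$. In either case $\gamma$ is optimal, and Lemma~\ref{lem:causal}(ii) completes the proof.
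\end{proof}

\subsection{The Finite POMDP Approximation}

Let $\U_n$ be a finite $1/n$-net in $\U$. Let $\psi_n:\R^M\to\R^M$ and $\phi_n:\R^d\to\R^d$ be Borel maps that converge to the identity uniformly on compact sets, with each $\psi_n$ of finite range. For example, one may cut a growing ball into shrinking cells and treat its complement as one further cell.

The $n$th \emph{quantized model} is obtained from \eqref{eq:euler}--\eqref{eq:eulerobs} by restricting actions to $\U_n$, revealing only $\psi_n(\Delta Y_k)$, and applying $\phi_n$ to the right side of \eqref{eq:euler}. When $\phi_n$ is the identity, this is the model of \cite[Corollary~2]{DPY}. When $\phi_n$ has finite range, the state space is finite as well.

Let $\Gamma_n$ be the set of policies of this model, and $\bar J_T^n$ its cost. Treating $\psi_n$ as part of the policy, we regard members of $\Gamma_n$ as policies of the unquantized POMDP. Lemma~\ref{lem:causal}(ii) and \eqref{eq:tail} hold in the quantized model, with the same proofs. Its deterministic policies form a compact product of finite sets, on which $\bar J_T^n$ is continuous, so it has an optimal policy.

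\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{as:bdd} and~\ref{as:lip} hold, and fix $T\le\infty$ and $h\in(0,1]$. If $\hat\gamma^n$ is optimal for the $n$th quantized model, then
\[
\limsup_{n\to\infty}J_T(\hat\gamma^n)\le J_T^*+\epsilon_T(h).
\]
In particular, given $\varepsilon>0$, the policy $\hat\gamma^n$ is $\varepsilon$-optimal for the diffusion if $h$ is small enough and $n$, depending on $h$, is large enough.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:disc}, it suffices to show that $\bar J_T(\hat\gamma^n)\to\bar J_T^*$. This follows from the two limits
\begin{equation}\label{eq:two}
\sup_{\gamma\in\Gamma_n}|\bar J_T^n(\gamma)-\bar J_T(\gamma)|\to0,\qquad\inf_{\gamma\in\Gamma_n}\bar J_T(\gamma)\to\bar J_T^* .
\end{equation}
The tail bound \eqref{eq:tail} is uniform in $n$ and $\gamma$, so we need only prove \eqref{eq:two} for $T<\infty$.

\emph{States.} As in \eqref{eq:static}, $\bar J_T^n(\gamma)=\Eref[\Phi_n(U,\Delta Y,\Delta W)]$, where $\Phi_n$ is formed from the rounded states and also obeys \eqref{eq:dom}. Fix $(y,w)$. If $u^n\to u$, then by induction on $k$ the rounded states driven by $u^n$ converge to the unrounded states driven by $u$. Hence $\Phi_n(u^n,y,w)\to\Phi(u,y,w)$. By compactness, $\Phi_n(\cdot,y,w)\to\Phi(\cdot,y,w)$ uniformly on $\U^N$. The supremum in \eqref{eq:two} is at most
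\[
\Eref\Big[\max_{u\in\U_n^N}|\Phi_n-\Phi|(u,\Delta Y,\Delta W)\Big],
\]
which tends to $0$ by \eqref{eq:dom} and dominated convergence.

\emph{Actions and observations.} Let $U_k=f_k(\Delta Y_0,\dots,\Delta Y_{k-1})$ be a deterministic optimal policy. Fix $k<N$ and $\eta\in(0,1)$, and partition $\U$ into finitely many Borel sets $A_i$ of diameter at most $\eta$. By inner regularity, there are compact sets $F_i\subset f_k^{-1}(A_i)$ whose union contains $(\Delta Y_0,\dots,\Delta Y_{k-1})$ with $\Pref$-probability at least $1-\eta$. Discard the empty ones.

The $F_i$ are a positive distance apart. So for large $n$, applying $\psi_n$ to the components of any point of $F_i$ leaves it closer to $F_i$ than to the other sets. Consider the rule that finds the first $F_i$ nearest to the quantized observations and plays a fixed point of $\U_n$ within $1/n$ of $A_i$. Its action is within $\eta+1/n$ of $U_k$ with probability at least $1-\eta$.

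Letting $\eta\to0$ slowly as $n\to\infty$, we obtain policies $\gamma^n\in\Gamma_n$ whose first $N$ actions converge in $\Pref$-probability to $U_0,\dots,U_{N-1}$. By Lemma~\ref{lem:Phi} and dominated convergence, $\bar J_T(\gamma^n)\to\bar J_T^*$. This proves the second limit.
\end{proof}

\begin{remark}[Belief quantization]
Over a finite horizon, a quantized model has finitely many histories and hence finitely many reachable beliefs. Its belief MDP is therefore already finite. One may still wish to quantize beliefs to reduce its size, as is done in \cite{DPY} using discrete-time results from \cite{SLY}. We do not reprove those results. Theorems~\ref{thm:main} and~\ref{thm:disc} transfer any near optimal policy they provide to the diffusion.
\end{remark}

\section{Conclusion}

For drift-controlled diffusions satisfying Assumptions~\ref{as:bdd} and~\ref{as:lip}, delayed random sampling turns every wide-sense control into a policy of the Euler--Maruyama POMDP with almost the same cost. The error is uniform over controls, so near optimality follows from one estimate used twice, with finite horizon loss $O(\sqrt h)$ for Lipschitz data. The argument uses the fact that the control enters only through time integrals. It does not cover a controlled diffusion coefficient or the average cost criterion, both of which also lie outside \cite{DPY}.

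\end{document}
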